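# The Method of Mixtures with a Bounded Order Misses the Optimal Error Exponent for Almost Every Hidden Markov Source

Claude

*Autonomous unpublished manuscript*

Abstract—**We study estimators of the order (number of states) of a finite-alphabet hidden Markov source that compare the mixture probabilities, or the maximum likelihoods, of all orders up to a known bound $k_0$. For Markov chains, this method attains the optimal exponent of the underestimation probability. We show that for hidden Markov sources it does not. For every $k\ge2$, almost every source of order $k$, and every finite $k_0\ge k$, the exponent of the Liu–Narayan estimator and of related penalized estimators is strictly below the optimum. The loss is not bounded by any factor: the ratio of the two exponents can be arbitrarily small for sources of order $O(\log k_0)$ on six letters. Both results use changes of measure, built from polynomial identities of matrices, from which no $k_0$-state model can profit. We also answer in the negative a question of Liu and Narayan on mismatched modeling, and show that the threshold needed for consistency there is $n^{1/2+o(1)}$.**

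Index Terms—**Hidden Markov source, order estimation, error exponent, mixture distribution, generalized likelihood ratio, polynomial identity, mismatched modeling.**

## I. Introduction

The number of states of a hidden Markov source (HMS) is usually chosen by fitting models with $1,\dots,k_0$ states and retaining the last one that brings a substantial improvement. If the true order is known to be at most $k_0$, there seems to be no reason to fit larger models. This paper shows that omitting them almost always has an exponential cost in error probability.

The Markov case is well understood. Following Merhav, Gutman, and Ziv [14], Finesso, Liu, and Narayan [7] found the largest exponent with which the underestimation probability of a consistent Markov order estimator can decay. It is the divergence from the lower-order class to the source, and the method of mixtures attains it. Khudanpur and Narayan [12] extended this analysis to a special class of hidden Markov sources and to renewal processes. Chambaz [3] treated independent observations.

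For a general HMS, Liu and Narayan [13] introduced a strongly consistent mixture estimator that uses a bound $k_0$, and proved that its underestimation exponent is positive. They left the exponent undetermined, noting that the Markov version is optimal. Gassiat and Boucheron [9] later identified the optimal exponent for an HMS, and attained it with penalized estimators that range over all orders. Fuh and Pang [8] recently obtained a Chernoff-type exponent for regular nested families, optimal among penalized likelihood rules. Zeitouni, Ziv, and Merhav [18] showed that generalized likelihood ratio tests can be suboptimal outside exponential families. These results leave open whether a sufficiently large $k_0$ restores optimality for a given HMS.

We prove that for almost every source of every order $k\ge 2$, no finite $k_0$ does so (Proposition 3.4). We then prove that the ratio of the attained exponent to the optimal one can be arbitrarily close to zero, even when $k_0$ is exponential in the true order (Proposition 4.1).

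The method is to multiply a lower-order source by a weight that has mean one under every $k_0$-state model. Data from the resulting law are still assigned the lower order. The main work is to choose the weight so that this law moves closer to the true source. Our weights come from the Amitsur–Levitzki identity [1]. Navascués and Vértesi [15], who credit an earlier observation of Werner, used such identities to annihilate matrix product states and to produce plateaus in variational energies. The relation between weights of mean at most one and best approximations underlies the theory of e-variables [11].

Liu and Narayan also asked whether their estimator finds the order of the best approximation when the source is an HMS of order exceeding $k_0$. We give a counterexample and a remedy (Proposition 5.1).

Section II sets up the change of measure. Sections III and IV treat the generic loss and the unbounded loss. Section V takes up mismatched modeling, and two proofs are deferred to the Appendix.

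## II. Preliminaries

Let $\mathcal X$ be an alphabet of $q\ge2$ letters. Logarithms are natural. Let $\Theta^k$ be the set of pairs $\theta=(A,B)$ of stochastic matrices of sizes $k\times k$ and $k\times q$. For a letter $x$ and a word $w=w_1\cdots w_n$, put

$$M_\theta(x)=A\,\mathrm{diag}(b_{1x},\dots,b_{kx}),\qquad M_\theta(w)=M_\theta(w_1)\cdots M_\theta(w_n).$$

With initial distribution $\alpha$, the HMS has law $P_{\theta,\alpha}(w)=\alpha M_\theta(w)\mathbf 1$. The laws with $\alpha A=\alpha$ form a weakly compact set $\mathcal M_k$. The *order* of a source is the least $k$ for which it lies in $\mathcal M_k$. If $A$ is irreducible, $P_\theta$ denotes the stationary law. We call $\theta$ *positive* if all its entries are positive.

Let $\|M\|$ be the sum of the entries of a nonnegative matrix. For a stationary law $R$, define

$$D(R\|\theta)=\lim_n\frac1n\sum_{w\in\mathcal X^n}R(w)\log\frac{R(w)}{\|M_\theta(w)\|}.$$

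The sums are superadditive, so the limit is a supremum. Hence $D$ is jointly lower semicontinuous. It is affine in $R$, and for irreducible $A$ it is the usual divergence rate of $R$ from $P_\theta$.

For $P=P_\theta$ of order $k\ge2$, with $\theta\in\Theta^k$, and an estimator $\hat k_n$, let

$$E(P)=\limsup_n-\frac1n\log P(\hat k_n<k),\qquad E^*(P)=\min_{R\in\mathcal M_{k-1}}D(R\|\theta).$$

By compactness, $E^*$ is lower semicontinuous in $\theta$. It is the optimal underestimation exponent among consistent estimators [9]. That fact explains the comparison but is not used in the proofs.

Let $L_j(w)$ be the maximum of $P_{\theta,\alpha}(w)$ over $\theta\in\Theta^j$ and $\alpha$. Let $Q_j$ be the mixture of these laws, with uniform $\alpha$ and Dirichlet$(\frac12)$ priors on the rows. Put $d_j=j(j+q-2)$. Csiszár's inequality [13, Lemma 3.4 and (A.4)] gives, on $\mathcal X^n$ for all large $n$,

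$$Q_j\le L_j\le C_j\,n^{d_j/2}Q_j. \tag{2.1}$$

The Liu–Narayan estimator is

$$\hat k_n=\max\{2\le i\le k_0:\ \log Q_i-\log Q_{i-1}>\tau_{n,i}\}, \tag{2.2}$$

where $\tau_{n,i}=\frac12(d_i+5)\log n$, and $\hat k_n=1$ if the set is empty.

We call an estimator *$k_0$-limited* if, for every $j<k_0$, all large $n$, and all $x\in\mathcal X^n$,

$$\max_{i\le k_0}Q_i(x)\le(\log n)L_j(x)\quad\Longrightarrow\quad\hat k_n(x)\le j. \tag{2.3}$$

By (2.1), the premise implies that $Q_i/Q_{i-1}$ and $L_i/L_{i-1}$ are at most $n^{d_i/2+o(1)}$ for $j<i\le k_0$. Thus (2.2) is $k_0$-limited, as are its versions with larger thresholds or with $L$ in place of $Q$. So is the maximizer over $i\le k_0$ of $\log Q_i-\mathrm{pen}(n,i)$ or of $\log L_i-\mathrm{pen}(n,i)$, provided that, for some $\epsilon>0$,

$$\mathrm{pen}(n,i)-\mathrm{pen}(n,i-1)\ge(d_i/2+\epsilon)\log n.$$

A function $f:\mathcal X^\ell\to\mathbb R$ is an *identity* if $\sum_wf(w)M(w_1)\cdots M(w_\ell)=0$ for all square matrices $M(x)$ of a common size at most $k_0$. The Amitsur–Levitzki theorem [1] says that the alternating sum of the products of $2k_0$ such matrices, taken in all orders, is zero. Hence, for distinct words $u_1,\dots,u_{2k_0}$ of equal length,

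$$f(u_{\sigma(1)}\cdots u_{\sigma(2k_0)})=\operatorname{sgn}\sigma,\qquad f=0\ \text{elsewhere}, \tag{2.4}$$

is an identity. If $f$ is an identity and $u,v$ are words, so is the function $ufv$ that equals $f(w)$ at $uwv$ and vanishes elsewhere.

A weight $W:\mathcal X^n\to[0,\infty)$ is *invisible* if $\sum_xW(x)P_{\theta,\alpha}(x)=1$ for every model with at most $k_0$ states and every $\alpha$.

*Lemma 2.1:* Let $P$ have order $k\le k_0$, and let $P'=P_{\theta',\alpha'}$ have at most $k-1$ states. Let $R_n$ be probability distributions on $\mathcal X^n$ with $R_n\le2W_nP'$, where $W_n$ is invisible. Then every $k_0$-limited estimator satisfies

$$E(P)\le\limsup_n\frac1nD(R_n\|P),$$

where $D(R_n\|P)$ is the divergence on $\mathcal X^n$.

*Proof:* For $i\le k_0$, the mean of $Q_i/P'$ under $R_n$ is at most $2\sum_xW_n(x)Q_i(x)=2$. Since $P'\le L_{k-1}$, Markov's inequality and (2.3) give $R_n(G)\ge1-2k_0/\log n$ for $G=\{\hat k_n<k\}$. By data processing, $D(R_n\|P)\ge R_n(G)\log(1/P(G))-\log2$. □

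## III. Loss of Exponent for Almost Every Source

Fix $2\le k\le k_0$, and write $M=M_\theta$ for $\theta\in\Theta^k$. We call $\theta$ *generic* if it is positive, $A$ is invertible, and the following hold for every nonempty word $c$.

(G1): If $\lambda_1,\dots,\lambda_k$ are the eigenvalues of $M(c)$, with $\lambda_1$ the Perron root, then $\lambda_2/\lambda_1,\dots,\lambda_k/\lambda_1$ are multiplicatively independent.

(G2): If $c'\ne c$ has the same length as $c$, then the right Perron vector of $M(c')$ is orthogonal to no left eigenvector of $M(c)$. The same holds with left and right interchanged.

*Lemma 3.1:* Lebesgue almost every $\theta\in\Theta^k$ is generic. If $\theta$ is generic, then $P_\theta$ has order $k$.

The proof is in the Appendix.

For a second parameter $\theta'=(A',B')$, write $N=M_{\theta'}$. We call $\theta'$ *branching* if $A'$ is irreducible and there are a state $s$ and distinct words $c_0,c_1$ of equal length with $N(c_0)_{ss}>0$ and $N(c_1)_{ss}>0$. For nonzero nonnegative row vectors $\alpha',\alpha$ and column vectors $\beta',\beta$, define

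$$\Psi(f;\alpha',\alpha,\beta',\beta)=\sum_wf(w)\,\alpha'N(w)\beta'\,\log\frac{\alpha'N(w)\beta'}{\alpha M(w)\beta},$$

with $0\log0=0$. Identities annihilate likelihoods. The next lemma shows that they cannot all annihilate this divergence term.

*Lemma 3.2:* Let $\theta$ be generic, and let $\theta'$ be branching with at most $k-1$ states. For any $\alpha',\alpha,\beta',\beta$ as above, some identity with values in $\{0,\pm1\}$ has $\Psi\ne0$.

*Proof:* Suppose not. We first choose words. By irreducibility, there are $u,v$ such that $\alpha'N(u)$ and $N(v)\beta'$ have positive $s$th entries. Put $\bar c_i=c_i^m$. As $m$ grows, $M(\bar c_i)$ maps all nonnegative directions close to the Perron direction of $M(c_i)$. By (G2), these two Perron directions differ, and we can fix $m$ such that:

- $M(\bar c_0)$ and $M(\bar c_1)$ map the nonzero nonnegative column vectors into disjoint cones;
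- no image of a nonzero nonnegative row or column vector under $M(\bar c_1)$ is orthogonal to an eigenvector of $M(c_0)$ on the opposite side.

Form $f$ as in (2.4) from words that are concatenations of $\bar c_0$ and $\bar c_1$, and let $S$ be its support. The vectors $M(\bar c_1wv)\beta$, $w\in S$, are pairwise nonproportional. Indeed, after the invertible matrix of the common initial blocks is cancelled, two such vectors lie in disjoint cones.

Next let $c=c_0^r$. Let $\tilde M$ and $\tilde N$ be $M(c)$ and $N(c)$ divided by their spectral radii. Let $\Gamma\subset\mathbb C^*$ be the group generated by their nonzero eigenvalues. A finitely generated abelian group has finite torsion, so we can choose $r$ to make $\Gamma$ torsion-free. For $w\in S$ and integers $t\ge0$, put

$$p_w(t)=\alpha'N(u\bar c_1)\tilde N^tN(\bar c_1wv)\beta',\qquad y_w(t)=\alpha M(u\bar c_1)\tilde M^tM(\bar c_1wv)\beta.$$

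Both are positive, and $\sum_wf(w)p_w(t)=0$. Our supposition, applied to the identity $u\bar c_1c^t\bar c_1fv$, therefore gives

$$\sum_{w\in S}f(w)\,p_w(t)\,[\log p_w(t)-\log y_w(t)]=0,\qquad t\ge0. \tag{3.1}$$

Let $1,\mu_2,\dots,\mu_k$ be the eigenvalues of $\tilde M$. By the choice of $m$, each $y_w$ is a linear combination of $1,\mu_2^t,\dots,\mu_k^t$ with no zero coefficient, and no two $y_w$ are proportional.

The matrix $\tilde N$ has size at most $k-1$ and has the eigenvalue $1$. Its nonzero eigenvalues thus generate a subgroup $\Gamma'$ of rank at most $k-2$. By (G1), the $\mu_i$ generate a subgroup of rank $k-1$. Hence there is a homomorphism $\chi:\Gamma\to(\mathbb Q,+)$ that vanishes on $\Gamma'$ but not on all the $\mu_i$. We use $\chi$ to separate the two logarithms in (3.1).

For large $t$, $p_w(t)$ is a finite sum of terms $a_\gamma(t)\gamma^t$, with $\gamma\in\Gamma'$ and nonzero polynomials $a_\gamma$. Berstel's theorem [2, Ch. 8] states that, for a sequence obtained in this way from a nonnegative matrix and nonnegative vectors, each $\gamma$ of maximal modulus equals that modulus times a root of unity. As $\Gamma$ is torsion-free, there is just one such $\gamma$, and it is positive because $p_w>0$.

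Thus each $p_w$ and $y_w$ has the form $a(t)\gamma^t(1+h(t))$. Here $h$ is a finite sum of decaying exponentials with coefficients rational in $t$. Expanding $\log(1+h)$ gives an asymptotic expansion $\sum_{\gamma\in\Gamma}b_\gamma(t)\gamma^t$ of the left side of (3.1). Only finitely many $\gamma$ occur outside any disk about $0$. Each $b_\gamma$ is a combination of $1$ and logarithms of polynomials, with rational functions as coefficients. If nonzero, it is therefore asymptotic to a nonzero constant times $t^i$ or $t^i\log t$, for some integer $i$.

All the $b_\gamma$ vanish. Otherwise, dividing (3.1) by the size of its largest terms would make a nontrivial combination of distinct unimodular exponentials tend to zero, whereas its mean square has a positive limit.

So (3.1) holds as an equation of formal series. Apply to it the derivation $\partial(b\,\gamma^t)=\chi(\gamma)\,b\,\gamma^t$. This annihilates $p_w$ and $p_w\log p_w$, and sends $\log y_w$ to $\partial y_w/y_w$. Clearing denominators, we obtain

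$$\sum_{w\in S}f(w)\,p_w\,\partial y_w\prod_{w'\ne w}y_{w'}=0 \tag{3.2}$$

in the integral domain $\mathcal E=\mathbb C[t][\Gamma]$. (This ring is a standard tool for linear recurrences; cf. [4].)

The ring $\mathcal E$ is a free module over the Laurent polynomial ring $\mathcal E_0$ in the variables $\mu_2^t,\dots,\mu_k^t$. Fix $w\in S$. In $\mathcal E_0$, the affine polynomial $y_w$ is prime. It divides no other $y_{w'}$. Nor does it divide $\partial y_w$, which is linear, is nonzero, and has no constant term. Expanding $p_w$ in a basis of $\mathcal E$ over $\mathcal E_0$, we conclude from (3.2) that $y_w$ divides $p_w$.

Finally, grade $\mathcal E$ by $\chi$. The element $y_w$ has terms of at least two degrees, and so does every nonzero multiple of it. But $p_w$ is nonzero and homogeneous of degree zero. This is a contradiction. □

*Lemma 3.3:* Let $\theta,\theta'$ be as in Lemma 3.2, and put $P=P_\theta$, $P'=P_{\theta'}$. There are invisible weights $W_n$ such that

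$$\limsup_n\frac1nD(W_nP'\|P)<D(P'\|\theta).$$

*Proof:* Let $z=(\alpha',\alpha)$ range over the compact set of pairs of probability vectors. For an identity $f$, define

$$G_m(f,z)=\sum_wf(w)\sum_{v\in\mathcal X^m}P_{\theta',\alpha'}(wv)\log\frac{P_{\theta',\alpha'}(wv)}{P_{\theta,\alpha}(wv)}.$$

Words with $P'(v)=0$ contribute nothing. For the others, put $\beta'_v=N(v)\mathbf 1/P'(v)$ and $\beta_v=M(v)\mathbf 1/P(v)$. Since $f$ is an identity, any function of $v$ alone may be subtracted from the logarithm. Thus, if $V$ has law $P'$,

$$G_m(f,z)=\mathbb E\,\Psi(f;z,\beta'_{V_1^m},\beta_{V_1^m}).$$

The vectors $\beta'_{V_1^m}$ form a bounded martingale. The vectors $\beta_{V_1^m}$ converge by Birkhoff's contraction theorem for positive matrices [16, Ch. 3]. Call the limits $\beta'_V$ and $\beta_V$. All these vectors have inner product $1$ with the corresponding stationary distribution, so they range over compact sets on which $\Psi$ is continuous. Hence $G_m(f,\cdot)$ converges uniformly to the continuous function

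$$G(f,z)=\mathbb E\,\Psi(f;z,\beta'_V,\beta_V).$$

The same computation shows that $G(fv,z)$ is the integral of $\Psi(f;z,\beta'_V,\beta_V)$ over the event that $V$ begins with $v$.

Fix $z$. There are countably many identities with values in $\{0,\pm1\}$. By Lemma 3.2, for one of them $\Psi(f;z,\beta'_V,\beta_V)$ is nonzero with positive probability. Its integral over some cylinder is then nonzero, so $G(fv,z)\ne0$ for some $v$. After a change of sign, it is negative.

By compactness, finitely many identities serve for all $z$. Extend them to a common length $\ell$ by ignoring the additional final letters, which does not change $G$. We obtain $\kappa\in(0,1)$, an integer $m_0$, and identities $f_z:\mathcal X^\ell\to[-1,1]$ such that

$$G_m(f_z,z)\le-\kappa\qquad\text{for all }z\text{ and all }m\ge m_0. \tag{3.3}$$

Let $J=\lfloor(n-m_0)/\ell\rfloor$, and let $w_1,\dots,w_J$ be the first $J$ blocks of length $\ell$ in $x\in\mathcal X^n$. Let $z_j$ be the pair of conditional state distributions, under $P'$ and $P$, given $w_1\cdots w_{j-1}$. Choose $z_j$ arbitrarily if this word has $P'$-probability zero. With $\epsilon=\kappa/2$, put

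$$W^{(j)}(x)=\prod_{i\le j}\big(1+\epsilon f_{z_i}(w_i)\big),\qquad W_n=W^{(J)},\qquad R_n=W_nP'.$$

Summation over the blocks from last to first shows that each $W^{(j)}$ is invisible.

Under $R_n$, the conditional law of $w_j$ given the past is its conditional law under $P'$ multiplied by $1+\epsilon f_{z_j}$. The conditional mean of $f_{z_j}$ is therefore at most $\epsilon$, and

$$\sum_xR_n(x)\log W_n(x)\le J\epsilon^2.$$

Conditioning on the same past and using (3.3), we also have

$$\sum_x\big(W^{(j)}(x)-W^{(j-1)}(x)\big)P'(x)\log\frac{P'(x)}{P(x)}\le-\epsilon\kappa .$$

Here the log-likelihood ratio of the past drops out because $f_{z_j}$ is an identity. Summing over $j$ and adding the two bounds, we get

$$D(R_n\|P)\le\sum_xP'(x)\log\frac{P'(x)}{P(x)}-\frac{J\kappa^2}4 .$$

Division by $n$ completes the proof. □

*Proposition 3.4:* Let $q\ge2$ and $k\ge2$. For almost every $\theta\in\Theta^k$, the source $P=P_\theta$ has order $k$ and the following property. For every finite $k_0\ge k$, there is $\eta>0$ such that every $k_0$-limited estimator, and in particular (2.2), satisfies

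$$E(P)\le E^*(P)-\eta .$$

*Proof:* By Lemma 3.1, we may take $\theta$ generic. Every member of $\mathcal M_{k-1}$ is a finite mixture of sources with irreducible transition matrices of size at most $k-1$. Since $D(\cdot\|\theta)$ is affine, one such source $P'=P_{\theta'}$ attains $E^*(P)$. By Lemmas 2.1 and 3.3, it suffices to show that $\theta'$ is branching.

Suppose not, and fix a state $s$. At most one word of each length is then emitted along a closed path at $s$. Every word of positive probability is contained in such a word that is at most $2k$ letters longer. Hence $P'$ has zero entropy rate.

Now replace each output of $P'$ independently, with probability $\delta$, by a uniform letter. The new source is in $\mathcal M_{k-1}$. Its entropy rate is at least that of the noise given the original letters, which is of order $\delta\log(1/\delta)$. Since $\theta$ is positive, changing one letter changes $\log P(x)$ by a bounded amount, so the cross-entropy rate changes by $O(\delta)$. For small $\delta$ the divergence decreases, contrary to minimality. □

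## IV. Unbounded Loss of Exponent

The gap in Proposition 3.4 may be small. We now show that it can amount to nearly the whole exponent.

*Proposition 4.1:* Let $q=6$. There is an absolute constant $C$ such that, for every sufficiently large $k_0$, some $k\le C\log k_0$ has the following property. For every $\epsilon>0$, there is a positive source $P$ of order $k$, with $0<E^*(P)<\infty$, for which every $k_0$-limited estimator satisfies

$$E(P)\le\epsilon\,E^*(P).$$

We construct a source that forbids only certain very long words. A model with one state fewer cannot avoid these words cheaply, but an invisible weight can. That a small nondeterministic automaton can reject only exponentially long words is known [6]. We use a shift-register version of this fact.

*Construction:* Let $\Sigma=\{0,1,2,3,a\}$ and $\mathcal X=\Sigma\cup\{\#\}$. Let $m$ be the least integer with $T=2^m-1\ge2k_0m$, $m\ge 2$, so that $m=O(\log k_0)$. Let $z_1z_2\cdots$ be a maximal-length binary shift-register sequence. It obeys a linear recurrence of order $m$ modulo $2$, has period $T$, and has $T$ distinct windows of length $m$. Put

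$$F=\{aa\,z_1\cdots z_L:\ L\ge T+m\}.$$

A word over $\Sigma$ is outside $F$ exactly when at least one of the following holds:

- it is not of the form $aa\,z_1^m$ followed by binary letters;
- some $m+1$ consecutive binary letters in it violate the recurrence;
- it contains $z_1^m$ fewer than two times.

Each condition is recognized by an automaton with $O(m)$ states. For the second, the automaton guesses the position and accumulates a parity. Pair each state with the letter just read. This gives a directed graph with $O(m)$ labeled vertices, whose paths from initial to final vertices spell exactly the nonempty words outside $F$. Delete the vertices that lie on no such path.

Add two states $o$ and $s$, with edges $o\to s$, $s\to s$, and $s\to o$. Add edges from $o$ to the initial vertices and from the final vertices to $o$. Finally, give every state a twin. A state moves to its twin with probability $2/3$ and divides the remaining probability equally among its edges. A twin returns with probability $1$. The transition matrix $A$ is irreducible and aperiodic. It is invertible, being strictly diagonally dominant after a permutation of the columns. Let $k-1=O(m)$ be its size.

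Fix emission laws on the letters other than $a$ as follows. Every state emits $2$ and $3$ with positive probabilities, and the ratio of these probabilities is different for different states. In addition, $o$ emits $\#$, the state $s$ emits $0$ and $1$, and a vertex labeled $0$ or $1$ emits its label. Now let $s$ and the vertices labeled $a$ emit $a$ with probability $\delta$, and use their fixed laws otherwise. Call this source $P'_\delta\in\mathcal M_{k-1}$.

To obtain $P_\delta\in\mathcal M_k$, split off from $s$ a state $s_a$ that emits only $a$, and let $s$ use its fixed law. Each transition into $s$ is divided between $s$ and $s_a$ in the proportions $1-\delta$ and $\delta$. The state $s_a$ has the same transitions as $s$, except that the probability of $s_a\to s_a$ is transferred to $s_a\to s$.

A path that emits $\#u\#$ with $u\in F$ must, between the two symbols $\#$, stay in $\{s,s_a\}$ or cross the labeled graph. Neither is possible. Hence

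$$P_\delta(\#u\#)=0,\qquad u\in F. \tag{4.1}$$

The proposition follows from two lemmas, in which constants may depend on $k_0$.

*Lemma 4.2:* There are invisible weights $W_n$ and laws $R_n\le2W_nP'_\delta(\cdot\,|\,o)$ such that $D(R_n\|P_\delta(\cdot\,|\,o))\le C_1\delta^2n$ for all $n$ and all $0<\delta\le\frac12$.

*Lemma 4.3:* There is $c_1>0$ such that, for all small $\delta>0$, every $R\in\mathcal M_{k-1}$ has divergence rate at least $c_1\delta$ from $P_\delta$.

*Proof of Proposition 4.1:* Take $k_0$ so large that $k\le k_0$, and fix a small $\delta$. Mix every row of the two matrices of $P_\delta$ with the uniform row, giving the latter weight $\eta$. The resulting positive source $P$ satisfies $P(x)\ge c\,(1-\eta)^{2n}P_\delta(x|o)$ on $\mathcal X^n$, with $c>0$.

For small $\eta$, Lemma 4.3 and lower semicontinuity give $E^*(P)\ge c_1\delta/2$. In particular, $P$ has order $k$. For small $\eta$, Lemmas 2.1 and 4.2 also give $E(P)\le2C_1\delta^2$. The ratio is at most $4C_1\delta/c_1$, and $\delta$ was arbitrary. □

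*Proof of Lemma 4.2:* Started at $o$, both sources emit independent blocks $u\#$, where $u$ is a word over $\Sigma$. Let $p'$ and $p$ be the laws of $u$ under $P'_\delta$ and $P_\delta$.

The first $2k_0$ consecutive $m$-blocks of $z$ are distinct. Form (2.4) from them, prefix $aa$, and change the sign. This gives an identity $f$ of length $\ell=2+2k_0m$. It vanishes on words containing $\#$, and equals $-1$ on the common prefix of the words of $F$.

Put $r(u)=p'(u)(1+f(u_1^\ell))$ if $|u|\ge\ell$, and $r(u)=p'(u)$ otherwise. Then $r$ is a probability law that vanishes on $F$. Let $R_n$ be the law of the first $n$ letters of a sequence of independent blocks with law $r$. With the convention $x_0=\#$, put

$$W_n(x)=\prod_{0\le t\le n-\ell:\ x_t=\#}\big(1+f(x_{t+1}^{t+\ell})\big).$$

If $x_t=\#$, the earlier factors depend only on $x_1^t$. The factor at $t$ can therefore be removed, once all later factors have been, without changing the mean under any $k_0$-state model. Thus $W_n$ is invisible. Moreover, $R_n\le2W_nP'_\delta(\cdot\,|\,o)$, where the factor $2$ accounts for an unfinished last block.

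If $u$ does not contain $aa$, comparison of paths gives $r(u)=p'(u)\le p(u)$. Suppose that $u\notin F$ contains $aa$ and has $j$ letters $a$. Then $r(u)\le2p'(u)\le2\delta^j$, while one path through the labeled graph gives $p(u)\ge c^{|u|+1}\delta^j$. Consequently,

$$D(r\|p)\le C\sum_{u\text{ contains }aa}p'(u)(|u|+1).$$

Under $p'$, the length $|u|$ has an exponential tail and a law independent of $\delta$. Given $|u|$, the probability that $u$ contains $aa$ is at most $|u|\delta^2$. Hence $D(r\|p)\le C_1\delta^2$. The first $n$ letters are a function of the first $n$ blocks, so the lemma follows by data processing. □

*Proof of Lemma 4.3:* Otherwise, along a sequence $\delta\to0$, there are $R_\delta\in\mathcal M_{k-1}$ with divergence rates $D_\delta=o(\delta)$. We show that $R_\delta$ gives positive probability to a word in (4.1).

Fix a word $w$. Consider the Markov chain formed by the last $|w|$ state–letter pairs of $P_\delta$. Multiply by $e^t$ the transitions that complete an occurrence of $w$, and let $\Lambda(t,\delta)$ be the logarithm of the spectral radius. At $t=\delta=0$, the eigenvalue $1$ is simple and dominant, so $\Lambda$ is analytic near that point. We have $\Lambda(0,\delta)=0$ and $\partial_t\Lambda(0,\delta)=P_\delta(w)$. If $w$ contains $a$, then also $\Lambda(t,0)=0$.

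The variational inequality for divergence, applied to the number of occurrences of $w$, gives $tR_\delta(w)\le D_\delta+\Lambda(t,\delta)$. Using both signs of $t$, we get, for small $t>0$,

$$|R_\delta(w)-P_\delta(w)|\le \frac{D_\delta}t+\begin{cases}Ct\delta,&w\text{ contains }a,\\ Ct,&\text{otherwise.}\end{cases}$$

By construction, $P_\delta(w)=(1+O(\delta))P'_\delta(w)$ when $w$ has at most one letter $a$. Therefore

$$R_\delta(w)-P'_\delta(w)=o(\delta^j)\quad\text{if }w\text{ has }j\in\{0,1\}\text{ letters }a. \tag{4.2}$$

Let $N(x)$ be the matrices of $P'_0$, and let $\pi$ be its stationary distribution. The span of the vectors $N(v)\mathbf 1$, over words $v$ in the letters $2,3$, is invariant under $N(2)^{-1}N(3)$. This matrix is diagonal with distinct entries, and the span contains a positive vector. So the span is $\mathbb R^{k-1}$. The same holds for the vectors $\pi N(u)$. Choose words $u_i,v_j$, $1\le i,j\le k-1$, that give bases.

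For $S\in\mathcal M_{k-1}$, put $H_S(w)=[S(u_iwv_j)]_{i,j}$, and let $H_S$ be its value at the empty word. We have $H_S(w)=UM(w)V$, with square matrices $U,V$ independent of $w$. So, as in [10], whenever $H_S$ is invertible,

$$H_S(w)=H_S(w_1)H_S^{-1}H_S(w_2)\cdots H_S^{-1}H_S(w_{|w|}). \tag{4.3}$$

By (4.2), the matrices $H_S$, $H_S(x)$ for $x\ne a$, and $H_S(a)/\delta$ have the same limits for $S=R_\delta$ as for $S=P'_\delta$. The limit of $H_S$ is invertible.

Take $w=\#u\#$ with $u\in F$. By (4.3), $H_S(w)/\delta^2$ has the same limit for the two families. For $P'_\delta$ this limit is nonzero, because $u$ can be emitted from $s$. Hence $R_\delta(w)>0$ for small $\delta$. By (4.1), $D_\delta=\infty$, a contradiction. □

## V. Discussion

The optimality of the mixture estimator for Markov chains thus fails for almost every HMS, and the absence of a fixed bound on the order in [9] is essential to the exponent attained there. We have not found the exact exponent of (2.2). Nor have we verified (2.3) for penalties as small as that of the Bayesian information criterion.

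We turn to the question on mismatched modeling in [13, Sec. V]. For a stationary ergodic HMS $R$, let $D_j(R)=\min_{\theta\in\Theta^j}D(R\|\theta)$. By the smoothing used in Section IV, this is also the infimum over positive $\theta$. Let $k^*(R)$ be the least $j$ with $D_j(R)=D_{k_0}(R)$. The question is whether (2.2) converges almost surely to $k^*(R)$.

The behavior of a mismatched fit of one fixed order is studied in [5]. For independent data, it is known that the log-likelihood ratio of two distinct, equally good models fluctuates on the scale $\sqrt n$ [17]. The difficulty here is to produce such a tie between *global* optima of consecutive orders.

*Proposition 5.1:* Consider (2.2) with general thresholds $\tau_{n,i}$.

a) Let $q=14$ and $k_0=10$. There is a stationary ergodic HMS $R\notin\mathcal M_{10}$, with $k^*(R)=9$, for which the following holds. If the thresholds are $o(\sqrt n)$, then $\hat k_n=10$ infinitely often almost surely, and $\liminf_nR(\hat k_n=10)\ge\frac12$.

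b) If the thresholds are $o(n)$ and eventually at least $\sqrt n\log^3n$, then $\hat k_n\to k^*(R)$ almost surely, for every $q$, every $k_0$, and every stationary ergodic HMS $R$.

The proof is in the Appendix. Part a) covers the logarithmic thresholds of [13], so the answer to the question is negative.

## Appendix

### A. Proof of Lemma 3.1

Positivity and invertibility hold almost everywhere. There are countably many other conditions. It suffices to express each as the nonvanishing of an analytic function on the connected set of positive parameters, and to show that this function is not identically zero.

For (G1), fix a nonzero integer vector $(n_i)$ with sum zero. Take the product of $\prod_i\lambda_i^{n_i^+}-\prod_i\lambda_i^{n_i^-}$ over all orderings of the eigenvalues. By symmetry, this is a polynomial in $\theta$. It is nonzero when $B$ is uniform and $A$ is triangular with diagonal entries $1$ and the reciprocals of $k-1$ distinct primes.

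The first half of (G2) follows from $\det[r,M(c)r,\dots,M(c)^{k-1}r]\ne0$, where $r$ is the normalized right Perron vector of $M(c')$. The two statements are equivalent when $M(c)$ has distinct eigenvalues, so one example of that kind suffices.

Take $A$ positive with eigenvalues $1$ and distinct $\nu_2,\dots,\nu_k\in(0,\frac12)$. Let $l_i$ be the left eigenvector for $\nu_i$, and choose a vector $e$ with $l_ie\ne0$ for all $i\ge2$. Choose a letter $x_0$ whose positions in $c$ and $c'$ differ. Put $\xi_x=\mathbf 1\{x=x_0\}-1/q$ and $b_{sx}=(1+\epsilon e_s\xi_x)/q$. Let $r_\epsilon(c)$ be the right Perron vector of $M(c)$, normalized to have sum $k$. Differentiation of its eigenvalue equation gives

$$l_i\,r_\epsilon(c)=\epsilon\,\frac{l_ie}{1-\nu_i^{|c|}}\sum_{t=1}^{|c|}\xi_{c_t}\nu_i^t+O(\epsilon^2).$$

The perturbed left eigenvector $l_i+O(\epsilon)$ of $M(c)$ annihilates $r_\epsilon(c)$. Its product with $r_\epsilon(c')$ is therefore $l_i(r_\epsilon(c')-r_\epsilon(c))+O(\epsilon^2)$. The first-order term is nonzero, since the numbers $\xi_{c'_t}-\xi_{c_t}$ lie in $\{0,\pm1\}$, are not all zero, and $0<\nu_i<\frac12$. The product with the left Perron vector is positive. This is the required example.

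For the second half, let $\tilde A$ be the time reversal of $A$. The transposed matrices $M_{(A,B)}(w)^{\mathsf T}$ are simultaneously similar to the matrices of the reversed words under $(\tilde A,B)$. The map $A\mapsto\tilde A$ is an analytic involution and so preserves null sets.

Finally, let $\theta$ be generic, with stationary distribution $\pi$. For distinct letters $c,c'$ and large $m$, (G1) and (G2) show that the vectors $M(c)^tM(c')^m\mathbf 1$, $t\ge0$, span $\mathbb R^k$. So do the vectors $\pi M(c')^mM(c)^t$. The matrix $[P_\theta(uv)]_{u,v}$ thus has rank $k$, and $P_\theta\notin\mathcal M_{k-1}$. □

### B. Proof of Proposition 5.1

*a)* A letter consists of a bit and a phase in $\{1,\dots,7\}$. The phase advances cyclically from a uniform start. The bits in different periods are independent, with law

$$\rho^*(y)=2^{-7}\big(1+\epsilon_1(-1)^{y_1+y_2}\big)\big(1+\epsilon_2(-1)^{y_3+y_4+y_5}\big).$$

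This defines a stationary ergodic HMS $R$.

Let $J(\epsilon)$ be the divergence of $(\frac{1+\epsilon}2,\frac{1-\epsilon}2)$ from the uniform law. Given $\epsilon_2\in(0,\frac12]$, let $I$ be the maximum of $\mathbb E\log[8\mu(Y_3,Y_4,Y_5)]$ over mixtures $\mu$ of two product laws. Then $I\le J(\epsilon_2)$. Also $I>0$, as is seen by mixing a small mass at $000$ into the uniform law. Choose $\epsilon_1\in(0,\epsilon_2]$ with $J(\epsilon_1)=I$. The divergence of $\rho^*$ from the uniform law is $\Delta=I+J(\epsilon_2)$. Take $\epsilon_2$ so small that $\Delta<2^{-21}$.

Let $\rho'$ agree with $\rho^*$ on $(y_1,y_2)$, and let $\rho''$ use the optimal $\mu$ on $(y_3,y_4,y_5)$. In both, the other bits are independent and uniform. With two states at each modeled phase and one at every other phase, these laws define sources $P'\in\mathcal M_9$ and $P''\in\mathcal M_{10}$. The divergence rate of $R$ from each is $(\Delta-I)/7$. We show that both are optimal.

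Let $\theta$ have $j\le10$ states. Assign each state to a phase that it emits with the largest probability. Suppose first that every phase receives a state. Then one of the phases $2,5,6,7$ receives exactly one state, say $s_0$. Cut the data into blocks of length $7$ that end at this phase. Under $R$, the bits $Y^{(i)}$ of the complete blocks, indexed by phase, are IID with law $\rho^*$.

Run $\theta$ for one block from a state $s$. Let $g_s$ be the probability that all seven phases are emitted correctly, each by a state assigned to it. Let $h_s$ be the probability that they are emitted correctly in some other way. A state emits a phase other than its own with probability at most $\frac12$. Conditioning on the first step at which the state is not assigned to the required phase gives

$$h_s\le(1-g_s)/2. \tag{A.1}$$

Let $\rho$ be the conditional law of the bits, from $s_0$, given the event that defines $g_{s_0}$. If $g_{s_0}=0$, let $\rho$ be uniform. This law factorizes at every phase with a single state. Its bits are therefore independent, apart from at most one run of consecutive phases, of length at most $j-7$. If the run is $\{3,4,5\}$, conditioning on the middle state shows that its law is a mixture of two product laws. It follows that

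$$D(\rho^*\|\rho)\ge\begin{cases}\Delta-I,&\text{if the run contains }\{1,2\}\text{ or is }\{3,4,5\},\\ \Delta,&\text{otherwise.}\end{cases} \tag{A.2}$$

Let $\sigma_\theta=(1-t)\rho^*+t\rho$, where $t\in(0,1]$ is maximal subject to $\psi=\rho^*/\sigma_\theta\le\sqrt2$. If $t<1$, then Pinsker's inequality and $\rho^*\ge2^{-9}$ give $D(\rho^*\|\sigma_\theta)\ge2^{-21}>\Delta$. The mean of $\psi$ is $1$ under $\sigma_\theta$ and at least $1$ under $\rho^*$. It is thus at most $1$ under $\rho$.

Extend $\psi$ by zero to blocks with incorrect phases. Put $V(s_0)=1$ and $V(s)=\sqrt2$ otherwise. By (A.1), the mean under $\theta$ of $\psi(\text{block})V(\text{final state})$ is at most $g_{s_0}+2h_{s_0}\le1$ from $s_0$. From any other $s$, it is at most $\sqrt2g_s+2h_s\le\sqrt2$. Iteration gives

$$\|M_\theta(X_1^n)\|=Z_{\theta,n}\prod_i\sigma_\theta(Y^{(i)}),\qquad \mathbb E_RZ_{\theta,n}\le C, \tag{A.3}$$

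with $C$ independent of $\theta$ and $n$. If some phase receives no state, then $g_s=0$ for all $s$. In that case (A.3) holds with the cut at phase $7$ and $\sigma_\theta=\rho^*/\sqrt2$, and again $D(\rho^*\|\sigma_\theta)>\Delta$.

By Jensen's inequality, (A.3) implies $7D(R\|\theta)\ge D(\rho^*\|\sigma_\theta)$. With (A.2), this yields

$$7D_8(R)\ge\Delta>\Delta-I=7D_9(R)=7D_{10}(R)>0.$$

Hence $k^*(R)=9$ and $R\notin\mathcal M_{10}$.

Now integrate (A.3) over the prior on $\Theta^9$. By Markov's inequality and the Borel–Cantelli lemma, almost surely for large $n$,

$$Q_9(X_1^n)\le n^2\sup_{\theta\in\Theta^9}\prod_i\sigma_\theta(Y^{(i)}).$$

There are only four cuts, and the functions $\log\sigma_\theta$ are uniformly bounded. By the strong law, all $\sigma_\theta$ with $D(\rho^*\|\sigma_\theta)\ge\Delta$ eventually have smaller likelihood than $\rho'$. Each remaining $\sigma_\theta$ is the product of a law for $(y_1,y_2)$ and laws for single bits. Since $\rho'$ is the product of the true marginals of this form, their maximal log-likelihood exceeds that of $\rho'$ by $O(\log n)$ almost surely. Applying (2.1) to $Q_{10}$, we obtain

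$$\log Q_{10}(X_1^n)-\log Q_9(X_1^n)\ge\log\frac{P''(X_1^n)}{P'(X_1^n)}-O(\log n)\quad\text{a.s.}$$

Up to a bounded term, the log-ratio on the right is a sum of IID bounded variables $\log(\rho''/\rho')$, one for each period. They have mean zero and, since $\rho''\ne\rho'$, positive variance. The law of the iterated logarithm and the central limit theorem give the two assertions.

*b)* Fix $j$. Consider the grid of at most $n^{d_j}$ parameters in $\Theta^j$ whose entries are positive multiples of $1/n$. Given any $\theta$, round up all entries of each row except a largest one, which absorbs the difference. No entry falls below $1-O(1/n)$ times its value. Hence $L_j$ is within a constant factor of the maximum of $\|M_\theta\|$ over the grid, and the minimum of $D(R\|\theta)$ over the grid is $D_j(R)+O(1/n)$.

For a grid point, the function $\phi(w)=\log\|M_\theta(w)\|$ satisfies

$$0\le\phi(u)+\phi(v)-\phi(uv)\le\log(jn).$$

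Therefore $\mathbb E_R\phi(X_1^n)=-n[H(R)+D(R\|\theta)]+O(\log n)$, where $H(R)$ is the entropy rate. Also, inserting or deleting one letter changes $\phi$ by $O(\log n)$.

Represent $R$ by an irreducible chain, and reveal its state–letter pairs one at a time. Any two continuations can be coupled by running each until it reaches a fixed state and then using a common future. Their outputs differ by a number of insertions and deletions with bounded mean. The increments of the Doob martingale of $\phi(X_1^n)$ are thus $O(\log n)$. Azuma's inequality, a union bound over the grid, the Borel–Cantelli lemma, and (2.1) give

$$\log Q_j(X_1^n)=-n[H(R)+D_j(R)]+O(\sqrt n\log^2n)\quad\text{a.s.}$$

So the difference in (2.2) is eventually below its threshold for every $i>k^*(R)$. If $k^*(R)\ge2$, it grows linearly for $i=k^*(R)$. Hence $\hat k_n=k^*(R)$ for all large $n$. □
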